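# Multilevel proximal variance reduction beyond $\sqrt n/\epsilon$ for nonconvex nonsmooth optimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an average of $n$ smooth nonconvex functions plus a convex regularizer on $\mathbb R^d$. Yu, Liu, Dai and Sun proved the complexity $O(n+n^{2/3}/\epsilon)$ for their VM-SVRG method, and the optimal dimension-free complexity is $\Theta(n+\sqrt n/\epsilon)$. We show that both exponents can be lowered in every fixed dimension $d\ge5$ when the initial sublevel set is bounded. A multilevel variance reduced method, named ML-VR, finds a stationary point with
$$\tilde O\big(n+n^{\frac{d+3}{2d+8}}\epsilon^{-\frac d{d+4}}\big)$$
evaluations of component values and gradients. For $d\ge300$ and sufficiently small $\epsilon$, we prove that this is optimal jointly in $n$ and $\epsilon$ among all randomized algorithms, up to logarithmic factors.

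*Key words and phrases.* Nonconvex nonsmooth optimization, finite sums, variance reduction, multilevel estimation, oracle complexity.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}P(x)=F(x)+R(x),\qquad F=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where each $f_i$ is $L_i$-smooth and $R$ is convex. Put $L=\frac1n\sum_iL_i$. An incremental first-order oracle (IFO) call returns $(f_i(x),\nabla f_i(x))$. A proximal oracle (PO) call returns a proximal point of $R$ and the value of $R$ there. We call $x$ *$\epsilon$-stationary* if $\|g\|^2\le\epsilon$ for some $g\in\nabla F(x)+\partial R(x)$.

Yu, Liu, Dai and Sun [13, Theorem 3.4] analyzed a variable metric proximal SVRG method. It needs $O(n+n^{2/3}/\epsilon)$ component gradients to make $\mathbb E\|\mathcal G\|_U^2\le\epsilon$, where
$$\mathcal G=U^{-1}\big(x-\mathrm{prox}_R^{U^{-1}}(x-U\nabla F(x))\big).$$
Monotonicity of $\partial R$ gives $\langle g-\mathcal G,U\mathcal G\rangle\ge0$, hence $\|\mathcal G\|_U\le\|g\|_U$. Our criterion therefore controls theirs for all metrics at once.

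Recursive gradient estimators reduce the complexity to $O(n+\sqrt n/\epsilon)$ [3, 7, 10]; see [4] for a variable metric version. Peng, Tang and Jia [9] recently proved that this bound is optimal under individual smoothness. Their dimension grows with the problem parameters, and they list fixed dimension as an open direction.

For a single function on a cube of fixed dimension, gradient descent can be beaten. This was shown by Vavasis [12] and sharpened in [2, 6]. The closest work to ours is the preprint [14], whose randomized method explores a low component of a grid by breadth-first search and then descends inside the resulting basin. We claim no novelty for that scheme or for the case $n=1$. Applied to (1), such a search pays $n$ calls per grid point. Even with a variance reduced descent, its exponent of $n$ then exceeds $1/2$ (Section 3.3).

Suppose that the initial sublevel set lies in a cube of side $D$, and put $\Lambda=\max\{2,L^2D^2/\epsilon\}$. Both test problems of [13] have bounded sublevel sets. Our results are as follows.

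* For $d\ge5$, ML-VR has complexity $\tilde O(n+n^{(d+3)/(2d+8)}\Lambda^{d/(d+4)})$. For $d\le4$, the exponent of $n$ is $4/(d+4)$ (Theorem 3.5).
* If only gradients are available, the exponent of $1/\epsilon$ is still below one (Corollary 3.6).
* For $d\ge300$ and $\Lambda\ge C_dn^d$, the first bound is optimal up to logarithms (Theorem 3.11).

Constants may depend on $d$, and $\tilde O$ hides powers of $\log(n\Lambda)$.

We borrow random sampling before local search from Aldous [1], bisection of a trap from [2], and multilevel estimation from Heinrich [5]. Lemma 3.3 is an elementary relative of Lyons' estimate for percolation on trees [8]. Hiding a weak signal in all components follows the idea of [9]. The new algorithmic ingredient is a branching probe whose cost is balanced across scales. It covers the low region by blocks, of which only the boundaries need to be searched.

Section 2 describes the method. Section 3 proves the upper and lower bounds and compares complexities. Section 4 concludes.

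## 2. The ML-VR method

Indices are sampled independently with probabilities $L_i/(nL)$. The functions $g_i=(L/L_i)f_i$ are then $L$-smooth, and $\mathbb Eg_i=F$.

Let $\kappa=\max\{3,8-d\}$. Let $M\ge1$ be the least power of two with $M^{(d+4)/2}\ge n^{(4-\kappa)/8}\Lambda$. Let $r=2^J$ be the largest power of two with $r\le\min\{M,n^{1/4}\}$. Set
$$\delta=\frac{\sqrt dD}M,\quad\gamma=4L\delta^2,\quad\lambda=\lceil8(J+1)\ln(100M^d)\rceil,\quad N=\lceil r^{\kappa/2-4}M^{d/2}\rceil.$$

Divide the cube into $M^d$ closed cubes of diameter $\delta$, called *leaves*. A *cell* $B$ of size $|B|\in\{1,2,4,\dots,r\}$ is a dyadic cube consisting of $|B|^d$ leaves. Cells of size $r$ are *roots*.

**Models.** Let $A_B$ and $A_{i,B}$ be the first-order Taylor polynomials of $F$ and $g_i$ at the center $z_B$ of $B$. For a root, set $\hat A_B=A_B$. For a cell with parent $B^+$, draw a batch $I$ of size $\lambda|B|^4$ and set
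$$\hat A_B=\hat A_{B^+}+\frac1{|I|}\sum_{i\in I}(A_{i,B}-A_{i,B^+}).\tag2$$
Models are computed when first needed and then stored. For a leaf $Q$, define
$$m_Q(x)=\hat A_Q(x)+L\|x-z_Q\|^2+\tfrac32L\delta^2+R(x).$$
One PO call gives its minimizer $y(Q)$ and its minimum $v(Q)$.

**Probes and blocks.** A *probe* of a leaf evaluates $v$ there. A probe of a larger cell draws 16 children uniformly with replacement and probes each independently.

Given a threshold $u_0$, a leaf is *low* if $v(Q)<u_0$. A cell is *dense* if one of $\lambda$ fresh probes of it reaches a low leaf. Each cell is tested at most once. A *block* is a maximal dense cell. Every low leaf lies in exactly one block, which is found by testing its ancestors.

The descent routine is proximal SARAH [10] with a stopping rule. Its parameters are
$$\zeta=\frac1{10(J+2)},\quad m=\lceil\sqrt n\rceil,\quad b=\lceil4m/\zeta\rceil,\quad T=\lceil152L\gamma/(\zeta\epsilon)\rceil.$$

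**Algorithm 1** Descent$(x_0)$

1. For $t=0,\dots,T-1$:
   * If $m$ divides $t$, set $v_t=\nabla F(x_t)$. Otherwise draw a batch $I_t$ of size $b$ and set $v_t=v_{t-1}+\frac1b\sum_{i\in I_t}(\nabla g_i(x_t)-\nabla g_i(x_{t-1}))$.
   * Set $x_{t+1}=\mathrm{prox}_{R/(2L)}(x_t-v_t/(2L))$ and $s_t=x_{t+1}-x_t$.
   * If $L\sum_{j\le t}\|s_j\|^2>4\gamma$, return $x_{t+1}$.
2. Draw $t$ uniformly and compute $\xi_t=\nabla F(x_{t+1})-v_t-2Ls_t$. End the entire run, with output $x_{t+1}$ if $\|\xi_t\|^2\le\epsilon$ and with failure otherwise.

**Algorithm 2** ML-VR$(x^0)$

1. Probe $N$ independent uniform roots. Among $(x^0,P(x^0))$ and the pairs $(y(Q),v(Q))$ found, let $(x,u_0)$ have the least second entry.
2. Set $x\leftarrow\mathrm{Descent}(x)$ and $u=u_0-3\gamma$.
3. Let $\mathcal W$ consist of the block of a leaf containing $x$. For each $B\in\mathcal W$ and each leaf meeting $\partial B$, add the block of that leaf, if any, to $\mathcal W$. Continue until nothing is added.
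4. Repeat the following, where $W=\bigcup\mathcal W$.
   * (a) For each $B\in\mathcal W$ and each leaf $Q\subset B$ meeting $\partial B$, set $(x,u)\leftarrow(y(Q),v(Q))$ if $v(Q)<u$ and $y(Q)\in W$.
   * (b) Set $x\leftarrow\mathrm{Descent}(x)$ and $u\leftarrow u-3\gamma$.
   * (c) Replace $\mathcal W$ by the children of the member that contains $x$.

A run also fails if an instruction cannot be carried out. Since $\xi_t\in\nabla F(x_{t+1})+\partial R(x_{t+1})$, every output is $\epsilon$-stationary.

## 3. Convergence analysis

The first two assumptions are those of [13].

**Assumption 1.** $R$ is proper, closed and convex.

**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^d$.

**Assumption 3.** $x^0\in\operatorname{dom}R$, and $\{P\le P(x^0)\}$ lies in a known cube of side $D$.

### 3.1. Sublinear convergence

We begin with the descent routine and the models.

**Lemma 3.1.** *Descent costs $\tilde O(n+\sqrt n\Lambda/M^2)$ calls. With probability at least $1-\zeta$, we have $P\le P(x_0)+\gamma$ on the polygon through its iterates, and it either outputs an $\epsilon$-stationary point or returns a point with $P<P(x_0)-3\gamma$.*

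*Proof.* The cost is $O(n+nT/m+bT)$, and $L\gamma/\epsilon\le4d\Lambda/M^2$.

Let $e_t=v_t-\nabla F(x_t)$. Since $-v_t-2Ls_t\in\partial R(x_{t+1})$, convexity, smoothness and Young's inequality give
$$P(x_t+\theta s_t)\le P(x_t)+\theta\Big(\frac{\|e_t\|^2}{2L}-L\|s_t\|^2\Big),\qquad0\le\theta\le1.\tag3$$

Let $\tau$ be the number of steps taken. Within an epoch, the error is a martingale starting at zero. Its increment at step $j+1$ has conditional variance at most $L^2\|s_j\|^2/b$. The event $\{j+1<\tau\}$ is known before that increment is drawn. Hence
$$\mathbb E\sum_{t<\tau}\|e_t\|^2\le\frac{mL^2}b\,\mathbb E\sum_{j<\tau-1}\|s_j\|^2\le\zeta L\gamma.$$
Thus $\sum_{t<\tau}\|e_t\|^2\le2L\gamma$ with probability at least $1-\zeta/2$. On this event, summing (3) proves both assertions about $P$. If Step 2 is reached, then also
$$\sum_t\|\xi_t\|^2\le\sum_t(18L^2\|s_t\|^2+2\|e_t\|^2)\le76L\gamma.$$
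At most a fraction $\zeta/2$ of the indices therefore fail the test. □

**Lemma 3.2.** *With probability at least $0.98$, for all leaves $Q$ and all $x\in Q$,*
$$P(y(Q))\le v(Q)\le P(x)+\gamma,\qquad P\le P(x)+\gamma\ \text{ on }[x,y(Q)].\tag4$$

*Proof.* Fix $Q$ and represent an affine function $A$ by the vector $(A(z_Q),\delta\nabla A)$. For a nonroot cell $B\supset Q$ of size $s$, the two entries of $A_{i,B}-A_{i,B^+}$ have norms at most $\frac58Ls^2\delta^2$ and $\frac12Ls\delta^2$. This vector thus has norm at most $Ls^2\delta^2$.

By (2), $\hat A_Q-A_Q$ is a sum of independent centered vectors with norm bounds $c_j$ satisfying $\sum c_j^2\le4JL^2\delta^4/\lambda$. Pinelis' inequality [11, Theorem 3.5] states that such a sum has norm at least $t$ with probability at most $2\exp(-t^2/(2\sum c_j^2))$. A union bound gives, with probability at least $0.98$,
$$|\hat A_Q(z_Q)-F(z_Q)|\le L\delta^2,\qquad\|\nabla\hat A_Q-\nabla F(z_Q)\|\le L\delta\quad\text{for all }Q.\tag5$$
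Then $|\hat A_Q(x)-F(x)|\le\frac32L\delta^2+L\|x-z_Q\|^2$ for all $x$. So $P\le m_Q$ everywhere and $m_Q\le P+\gamma$ on $Q$. Convexity of $m_Q$ yields (4). □

From now on we regard all models as drawn in advance and condition on them. For a set $\mathcal L$ of leaves, define its *content* by
$$\mathcal H(\mathcal L)=\min\Big\{\sum_{C\in\mathcal C}|C|^{d-4}:\ \mathcal C\text{ is a cover of }\mathcal L\text{ by cells}\Big\}.$$
Define $\mathcal H_B(\mathcal L)$ in the same way, covering the leaves of $\mathcal L$ in $B$ by subcells of $B$.

**Lemma 3.3.** *Let $h(B)=\mathcal H_B(\mathcal L)/|B|^{d-4}$. The probability $p(B)$ that a probe of $B$ reaches $\mathcal L$ satisfies*
$$\frac{h(B)}{1+\log_2|B|}\le p(B)\le h(B).$$

*Proof.* For leaves, $p=h$. With bars denoting averages over children,
$$h(B)=\min\{1,16\bar h\},\qquad p(B)=1-(1-\bar p)^{16}.$$
The upper bound follows by induction. If $\bar p\ge\bar h/k$, then
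$$p(B)\ge\frac{16\bar p}{1+16\bar p}\ge\frac{h(B)}{k+h(B)}\ge\frac{h(B)}{k+1}.\qquad\square$$

**Lemma 3.4.** *With probability at least $0.89$, the work outside Descent is $\tilde O(n+r^{\kappa/2}M^{d/2})$.*

*Proof.* A probe of a cell of size $s$ visits at most $16^j$ cells of size $s/2^j$. Given its parent's model, modeling and testing a cell therefore costs $\tilde O(s^4)$. This includes roots if $r<M$, because then $n<16r^4$. If $r=M$, there is one root, costing $n$. So Step 1 costs $\tilde O(n+Nr^4)$.

*The low set has small content.* Put $h_0=3(J+1)M^d/(Nr^4)$. By Lemma 3.3, a probe of a uniform root reaches a fixed $\mathcal L$ with probability at least $r^4\mathcal H(\mathcal L)/((J+1)M^d)$. Apply this to the smallest set $\{v\le t\}$ of content greater than $h_0$, if there is one. With probability at least $1-e^{-3}$, Step 1 reaches it. The set $\mathcal L$ of low leaves then has content at most $h_0$.

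*The blocks form an efficient cover.* Fix an optimal cover of $\mathcal L$. Its cells have $h=1$, so all are dense except with probability $M^de^{-\lambda/(J+1)}\le0.01$. In that case no block lies strictly inside a cover cell.

Among cells of a given size that are not strictly inside a cover cell, the numbers $\mathcal H_B(\mathcal L)$ sum to at most $h_0$. Each cell is dense with probability at most $\lambda h(B)$. By Markov's inequality, except with a further probability $0.05$,
$$\Sigma:=\sum_{\text{blocks }B}|B|^{d-4}\le20\lambda(J+1)h_0.\tag6$$

*Exploration.* Apart from the ancestors of its first leaf, Step 3 tests only cells that meet the boundary of an explored block. We claim that the number of these cells of size $s$ is
$$O\Big(1+\sum_{|B|<s}\frac{|B|}s+\sum_{|B|\ge s}\Big(\frac{|B|}s\Big)^{d-1}\Big),\tag7$$
with sums over explored blocks.

For such a cell $C$, let $3C$ be the concentric cube with three times its side. The last sum counts the cells for which $3C$ meets the boundary of an explored block of size at least $s$. Only $O(1)$ cells satisfy $W\subset3C$. For every other $C$, the connected set $W$ crosses from $C$ to the outside of $3C$ through smaller blocks. The sizes of those blocks sum to at least $s$, and each meets only $O(1)$ cubes $3C$. This proves (7).

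Multiply (7) by $s^4$. For $d\ge5$, the result is
$$O\Big(r^4+r^3\sum|B|+\sum|B|^{d-1}\Big)=O(r^4+r^3\Sigma).$$
For $d\le4$, each block contributes $O(r^4)$, and there are at most $r^{4-d}\Sigma$ blocks. In both cases Step 3 costs $\tilde O(n+r^\kappa\Sigma)$.

Each of the at most $J+1$ executions of Step 4(a) obeys the same bound, since after the first one it concerns $2^d$ subcells of a single explored block. Now use (6) and the choice of $N$. □

**Theorem 3.5.** *Under Assumptions 1–3, with probability at least $3/4$, ML-VR outputs an $\epsilon$-stationary point within*
$$\tilde O\Big(n+n^{\frac{\max\{d+3,\,8\}}{2d+8}}\Lambda^{\frac d{d+4}}\Big)\tag8$$
*IFO and PO calls. Restarting after a failure, or when this budget is exhausted, gives such a point almost surely with expected cost (8).*

*Proof.* There are at most $J+2$ descents. The conclusions of Lemmas 3.1, 3.2 and 3.4 therefore hold together with probability at least $0.77$. Assume that they do. We show that Step 4 maintains the following property:

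> (I) $x\in W$, $P(x)\le u$, and every continuous path in $\{P\le u+\gamma\}$ that starts in $W$ stays in $W$.

After Step 2, $P(x)<u=u_0-3\gamma$. The set $S=\{P\le u+\gamma\}$ lies in the cube, and by (4) every leaf meeting $S$ is low. By Step 3, every leaf containing a point of $S\cap W$ lies in $W$. Hence $S\cap W$ is open and closed in $S$, and (I) holds.

Step 4(a) preserves (I). After it, $P\ge u-\gamma$ on every leaf it examined. Indeed, suppose that $z\in Q$ and $P(z)<u-\gamma$. By (4) and (I), the segment $[z,y(Q)]$ stays in $W$, and $v(Q)<u$. This contradicts the update rule.

Suppose the next descent returns a point. That point lies in $W$ and has $P<u-3\gamma$, so it lies in no examined leaf. It is therefore interior to some $B\in\mathcal W$ with $|B|\ge4$. In terms of the new value of $u$, we have $P\ge u+2\gamma$ on $\partial B$. Thus (I) holds after Step 4(c).

Sizes halve at each repetition, so some descent must output an $\epsilon$-stationary point. The total cost is
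$$\tilde O\big(n+n^{\kappa/8}M^{d/2}+\sqrt n\Lambda/M^2\big),$$
which is (8) by the choice of $M$. □

The oracle of [13] returns gradients only. A weaker gain persists in that model.

**Corollary 3.6.** *Without values of the $f_i$, an $\epsilon$-stationary point can be found at expected cost $\tilde O\big(n+n(\Lambda/\sqrt n)^{(d+4)/(d+8)}\big)$.*

*Proof.* Normalize $F(x^0)=0$ and take $r=1$. Compute $\nabla F(z_Q)$ exactly, and approximate $F(z_Q)$ by a Riemann sum with $M^2$ nodes on $[x^0,z_Q]$. The error is at most $L\delta^2/2$, so (5) holds. The preceding proofs show that $\tilde O(M^{d/2})$ leaves are used. The cost is $\tilde O(nM^{d/2+2}+\sqrt n\Lambda/M^2)$. Choose $M\asymp\max\{1,(\Lambda/\sqrt n)^{2/(d+8)}\}$. □

### 3.2. A matching lower bound

Let $d\ge300$. Parameters in this subsection are defined afresh.

The hard function has a narrow descending trench, which we call a *cable*, passing through a sequence of wide *halls*. Each hall contains a smaller copy of the construction, which leads to the exit of the hall. Everything except the outermost cable is smooth enough to be hidden by noise in the components. The outermost cable is hidden by being thinner by a factor $n^{1/4}$.

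**Parameters.** Fix a large $M_*\ge n$. The top level has $M=M_*$ and $r=n^{1/4}$, and all other levels have $r=1$. A subscript "$-$" refers to the next level down. The levels are determined by
$$N=M^{d/2}r^{(d-5)/2},\qquad N_-=N/M^8.$$
Level $0$ is the last with $M\ge\log M_*$. There are $O(\log\log M_*)$ levels, and $M^{4/5}\le M_-\le M^{5/4}$.

We write $\Pi$ for any factor bounded by a power of $\log M_*$, and $o(1)$ refers to $M_*\to\infty$. Both $N_0$ and a product of one constant per level are factors $\Pi$.

At level $k$, put
$$K=\lfloor M^8\rfloor,\qquad\Gamma=40^kN,\qquad\rho^{d-9}=M^{d-8}/N,$$
except that $K=0$ at level $0$. At the top, put $w=\sqrt\Gamma$ and $W=C_0Mw$, with $C_0$ a large constant. Below the top, put $w=M^2\sqrt\Gamma$, and let $W$ be the value of $w$ one level up. Direct substitution gives
$$1\le\rho\le M,\qquad M^{3/2}\le w/w_-\le M^6,\qquad C_0M\le W/w\le M^6,\tag9$$
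$$r^{d-1}\rho^{d-9}=r^4N_-,\qquad M^{d-9}\ge r^4N.\tag{10}$$

Write points as $(x_1,y)$ with $y=(u,z)\in\mathbb R^8\times\mathbb R^{d-9}$. Let $\varphi(t)=(1-t^2)_+^2$. The *plain cable* centered at $c$ is the function
$$\Gamma x_1/W-\Gamma(5+2x_1/W)\,\varphi(r\|y-c\|/w).\tag{11}$$
We construct a random *gadget* on $[0,W]\times\mathbb R^{d-1}$. It equals (11) with $c=0$ for $x_1\le W/4$, and with a random output center for $x_1\ge3W/4$. It equals $\Gamma x_1/W$ for $\|y\|\ge CMw$.

**Coiling.** Take a smooth unit-speed curve $\omega$ in the $(x_1,u)$-space with the following properties.

* It follows the $x_1$-axis outside a ball of radius $CMw$ about $(W/2,0)$, and has length between $4M^9w$ and $CM^9w$ inside that ball.
* Its tube of radius $40w$ is embedded, its curvature is at most $1/(80w)$, and its $j$-th derivative is $O(w^{1-j})$.
* Its first coordinate satisfies $\omega_1'\ge M^{-9}/C$.

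To obtain it, traverse a grid of spacing $Cw$ back and forth in an even number of successive $x_1$-layers. Round the corners, and add a uniform drift in $x_1$ of total size $w$.

Choose a parallel normal frame $\nu_1,\dots,\nu_8$, so that $\nu_i'=-k_i\omega'$. The chart
$$(s,u,z)\mapsto\Big(\omega(s)+\sum_iu_i\nu_i(s),\,z\Big)$$
and its inverse have first derivatives $O(1)$ and second derivatives $O(1/w)$.

Let $\chi(y)$ be a smooth cutoff equal to one on $\{\|u\|\le20w,\ \|z\|\le CMw\}$ and supported in $3/2$ times this set. In the tube, replace $\Gamma x_1/W$ by
$$\frac\Gamma W\Big(\omega_1(s)+(1-\chi(y))\sum_iu_i\langle\nu_i(s),e_1\rangle\Big).$$
Where $\chi=1$, this background is $\beta(s):=\Gamma\omega_1(s)/W$. Throughout the tube its $s$-derivative is
$$\beta'\Big(1-(1-\chi)\sum_iu_ik_i\Big)\ge\beta'/2.\tag{12}$$

**Random data.** Put $|(u,z)|_\rho=(\|u\|^2+\|z\|^2/\rho^2)^{1/2}/(4w)$. Fix a smooth nondecreasing $\alpha$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Inside the coil take $K+1$ consecutive $s$-windows of length $3Mw$. Draw independently:

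* entries $h_j=(0,z_j)$, with $z_j$ uniform in $[0,Mw]^{d-9}$, for $j\le K+1$;
* offsets $a_j-h_j$ of the exits $a_j$, uniform in $\{|\cdot|_\rho\le1/2\}$, for $j\le K$;
* positions $t_j$, uniform between $1.5Mw$ and $2.5Mw$ from the start of window $j$, for $j\le K$.

Hall $j$ occupies $[t_j,t_j+5w]$. In the first third of window $j$, the cable center $c(s)$ moves from $a_{j-1}$ to $h_j$ by interpolation with $\alpha$, where $a_0=0$. It switches to $a_j$ in the middle of hall $j$, where the cable will have depth zero. The output center is $h_{K+1}$.

Choose a smooth floor $B(s)$ equal to $-\Gamma(5+\omega_1/W)$ when $\omega_1\notin[W/4,3W/4]$. We require $B'\le-M^{-10}\Gamma/w$ everywhere, $B'=-\Gamma_-/w$ in the halls, and $B^{(j)}=O(\Gamma/w^j)$ for $j=1,2$. To achieve this, let $-B'$ be a deterministic function, constant on the windows, plus one translate of a fixed bump for each hall. The bumps use at most $7K\Gamma_-<\Gamma/5$ of the available drop $\Gamma/2$. On window $j$, the floor then depends only on $t_j$. Put $V=\beta-B\in[5\Gamma,7\Gamma]$.

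**The gadget.** Where $\chi=1$, define
$$G(s,y)=\beta(s)-\sum_{i=1}^4V_i(s)\varphi_i(s,y).$$
Outside the halls, $V_1=V$ and the other depths vanish. In hall $j$, put $\theta=(s-t_j)/w$, $\alpha_i=\alpha(\theta-i)$ and $g=\Gamma_-(1+2\theta)$. The terms are as follows.

| $i$ | Term | $\varphi_i$ | $V_i$ |
|---|---|---|---|
| 1 | cable | $\varphi(r\lVert y-c(s)\rVert/w)$ | $(1-\alpha_0+\alpha_4)V$ |
| 2 | inner cable | $\varphi(\lVert y-\tilde c(s)\rVert/w_-)$ | $(\alpha_0-\alpha_4)g$ |
| 3 | bowl | $\varphi(\lvert y-h_j\rvert_\rho/4)$ | $(\alpha_0-\alpha_1)(V-g)$ |
| 4 | plateau | $\varphi((\lvert y-h_j\rvert_\rho-1)_+)$ | $(\alpha_1-\alpha_4)(V-g)$ |

The depths are nonnegative and sum to $V$.

Initially set $\tilde c=h_j$. For $2\le\theta\le3$ and $|y-h_j|_\rho\le1$, the function is a constant plus a translated plain cable of the next level. Replace that cable by an independent gadget $G_j$ of the next level, which fits by (9). If $h'$ is the output center of $G_j$, set
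$$\tilde c=(1-\alpha_3)(h_j+h')+\alpha_3a_j\qquad(\theta\ge3).\tag{13}$$

Let $\Phi$ be the top gadget, let $\Theta=-V_1\varphi_1$ be its own cable term, and put $\Psi=\Phi-\Theta$. Extend $\Psi$ linearly to $\mathbb R^d$. Extend $\Theta$ by its formula in (11), with a cutoff in $x_1$ at scale $W$.

**Lemma 3.7.** *$\nabla\Psi$ is $\Pi$-Lipschitz, $\nabla\Theta$ is $O(\sqrt n)$-Lipschitz, and $\|\nabla\Phi\|\ge1/\Pi$ for $0\le x_1\le W$.*

*Proof.* All terms are $C^{1,1}$. In its own chart, the cable has second derivatives $O(r^2\Gamma/w^2)$, because $c'=O(1)$ and $c''=O(1/w)$. The background, bowl and plateau have second derivatives $O(\Gamma/w^2)$. For the inner cable the bound is $O(M^2\Gamma_-/w_-^2)=O(1)$. Each change of chart costs a constant factor. This proves the Lipschitz bounds.

For the gradient bound, (12) and induction leave only points with $\chi=1$ outside the inner gadgets. Rescale so that $w=\Gamma=1$, and suppose that $\|\nabla_yG\|\le M^{-64}$.

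At any point, the profiles with $V_i\nabla_y\varphi_i\ne0$ have a common center $c$. Indeed, all centers coincide for $\theta\le2$. Afterwards the bowl is absent, the cables lie where $\varphi_4=1$, and they are concentric whenever both are present. Each of these profiles satisfies
$$-\langle\nabla_y\varphi_i,y-c\rangle\ge\|\nabla_y\varphi_i\|\,\|y-c\|/M.$$
Hence $V_i\|\nabla_y\varphi_i\|\le M^{-63}$ for each $i$. The motion of the centers therefore contributes $O(M^{-62})$ to $\partial_sG$.

Call $i$ *heavy* if $V_i>M^{-32}$. If $i$ is not heavy, then $V_i'=O(M^{-16})$, since $V_i\ge0$ has bounded second derivative. If $i$ is heavy, then $\|\nabla_y\varphi_i\|\le M^{-31}$. As $\min\{t,\varphi(t)\}\le|\varphi'(t)|$, either $\varphi_i$ or its argument is then $O(M^{-30})$. Up to an error $O(M^{-16})$, there are three cases.

* Some heavy $i\le3$ has argument $O(M^{-30})$. Then $y$ is within $O(M^{-29})$ of its center. All profiles present are nearly one, so $\partial_sG=\beta'-V'=B'$.
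* All heavy profiles are $O(M^{-30})$. Then $\partial_sG=\beta'$.
* Otherwise the plateau is heavy and nearly one, and all other heavy profiles are $O(M^{-30})$. Since $\varphi_3\ge1/2$ on the support of $\varphi_4$, the bowl is not heavy. Also $\theta\ge1$, so
$$\partial_sG=(\beta-V_3-V_4)'=\big(\alpha_4\beta+(1-\alpha_4)(B+g)\big)'\ge\min\{\beta',M^{-8}/40\}.$$

We have $\beta'\ge M^{-15}/C$ and $B'\le-M^{-10}$. Thus $\|\nabla G\|\ge M^{-64}$ in every case. In the original units this bound is $M^{-64}\Gamma/w\ge M^{d/4-66}\ge1$. The changes of chart lose at most a factor $\Pi$. □

**The finite sum.** Let $R$ be the indicator of the cone $X=\{\|y\|\le x_1\le W\}$, and take $x^0=0$. Let $S$ be the centered tensor-product cubic B-spline, and put
$$\Psi_h(x)=\sum_{q\in\mathbb Z^d}\Psi(hq)S(x/h-q).$$
This operator is local and reproduces affine functions, so $\|\nabla\Psi_h-\nabla\Psi\|\le\Pi h$. By the two-scale relation, $\Psi_h-\Psi_{2h}$ is a combination of the functions $S(\cdot/h-q)$. Each coefficient is a fixed combination of $O(1)$ nearby values of $\Psi$. It vanishes for affine $\Psi$, and so is at most $\Pi h^2$ in absolute value. The coefficients of $\Psi_W$ satisfy the same bound with $h=W$.

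Telescope from $h=W$ down to a sufficiently small $h_{\min}=1/\Pi$, keeping the basis functions whose supports meet $X$. This gives
$$F=\Theta+\sum_\mu c_\mu S_\mu,\qquad|c_\mu|\le b_\mu:=\Pi h_\mu^2,$$
with $F=\Theta+\Psi_{h_{\min}}$ near $X$. There are $M_*^{O(1)}$ coefficients. For $\ell=C\log M_*$, at most $\ell$ of them matter at any $x$. They depend only on the values of $\Psi$ on a known set $Z(x)\ni x$ of at most $\ell$ points.

With independent standard Gaussians $\eta_{i\mu}$ and their column means $\bar\eta_\mu$, define
$$f_i=\Theta+\sum_\mu\big(c_\mu+\sigma_\mu(\eta_{i\mu}-\bar\eta_\mu)\big)S_\mu,\qquad\sigma_\mu=\sqrt n\,\ell^3b_\mu.$$
These functions average to $F$. With probability $1-o(1)$, all $|\eta_{i\mu}|\le\ell$, and then every $f_i$ is $\sqrt n\,\Pi$-smooth.

**Lemma 3.8.** *For some $\epsilon_0=1/\Pi$, every $\epsilon_0$-stationary point of $F+R$ lies in $Y_*=\{\|z-z_{K+1}\|\le w\}$, where the parameters are those of the top level.*

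*Proof.* By the choice of $h_{\min}$, it suffices to treat $\Phi+R$. Interior points are covered by Lemma 3.7. At the apex, $\partial_1\Phi=-\Gamma/W\le-1$, and all normals have nonpositive first coordinate.

On the lateral boundary, $\nabla_y\Phi$ is a nonnegative multiple of $y$. Adding a normal $t(-1,y/\|y\|)$ gives a vector of norm at least $\max\{t,\|\nabla\Phi\|-\sqrt2t\}\ge\|\nabla\Phi\|/3$.

On the face $x_1=W$ outside $Y_*$, the gradient is $(\Gamma/W)e_1$. The direction to the apex is feasible and has slope at most $-\Gamma/(\sqrt2W)$. □

We next pass to a memoryless *ideal oracle*. At $x$, it returns $(\Theta,\nabla\Theta)(x)$ and a fresh $\mathcal N(c_\mu,\sigma_\mu^2/16)$ sample for each relevant $\mu$. Independently, with probability $p=\min\{1,\ell^2/n\}$, it *marks* the query and also returns these $c_\mu$ exactly.

This oracle simulates the IFO except with probability $o(1)$. To see this, suppose that $k$ entries of column $\mu$ are known and have sum $t$. A new entry is then Gaussian with mean $(nc_\mu-t)/(n-k)$ and variance $\sigma_\mu^2(1-1/(n-k))$. If $c_\mu$ has been revealed, sample it directly. Otherwise $p<1$, so $n\ge4$. For $k\le n/2$, an affine image of the ideal sample plus independent Gaussian noise has the required law. Finally, a column is read $n/2$ times without a mark with probability at most $e^{-\ell^2/2}$.

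A *part* is a term of the construction restricted to a range of $s$. We also use ideal oracles from which parts have been deleted. Their coefficients are computed by the same formulas and clipped to $[-b_\mu,b_\mu]$. A query at $x$ *detects* a family of parts if it is marked and $Z(x)$ meets their support, or if $x$ lies in the support of one of them that belongs to $\Theta$.

**Lemma 3.9.** *Consider two runs of an algorithm whose oracles differ, at each step, only by a family of parts determined by the history. Stop at the first query that detects this family, recording the query and its mark but not its answer. Every event $E$ of the stopped history satisfies*
$$\mathbb P(E)\le2\mathbb P'(E)+2e^{-\ell^2}.$$

*Proof.* Before the stop, the two laws differ only at unmarked queries for which $Z(x)$ meets the family. There are more than $n$ such queries with probability at most $(1-p)^n\le e^{-\ell^2}$. Each changes at most $\ell$ Gaussian means, by at most $8/(\sqrt n\ell^3)$ standard deviations.

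Over the first $n$ such queries, the log-likelihood ratio is a martingale with conditionally Gaussian increments, plus half its total conditional variance. That variance is at most $64/\ell^5$. The exponential martingale inequality shows that the ratio exceeds $2$ with probability at most $e^{-\ell^2}$. □

Put $T_0=\max\{1,\lfloor1/(8p)\rfloor\}$ and $T_k=\lceil K_k/2\rceil T_{k-1}$. Then
$$nN_k/\Pi\le T_k\le N_k/(pN_0).\tag{14}$$

**Lemma 3.10.** *Let an ideal oracle describe a fixed function plus a random level-$k$ gadget in a fixed chart. Let $Y$ be a set depending only on the output center and containing each fixed point with probability at most $(4/M)^{d-9}$. For any algorithm, the probability that one of its first $T_k$ queries is marked and has $Z(x)\cap Y\neq\emptyset$ is at most $1/8$.*

*Proof.* Let $k=0$. If $T_0=1$, the query is independent of $Y$, and the probability is $o(1)$. Otherwise a mark occurs with probability at most $1/8$.

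Let $k\ge1$. Order the random parts as
$$O_0,\ I_1,G_1,O_1,\ \dots,\ I_K,G_K,O_K,\ I_{K+1}.$$
Here $I_j$ consists of the bowl and plateau of hall $j$ and both cables while they rest at $h_j$ before $G_j$. The family $O_j$ consists of the cables after $G_j$ until their arrival at $h_{j+1}$. The families $O_0$ and $I_{K+1}$ are the initial and final cables.

Define a *truncated run* with phases $j=1,\dots,K$. In phase $j$, all parts after $O_j$ are deleted. The phase ends after $T_{k-1}$ queries, or earlier upon detection of $O_j$.

Condition on the history before phase $j$ and on the random data of the parts through $I_j$. The gadget $G_j$, the offset $a_j-h_j$ and all later data retain their independent prior laws. Compare the phase with a *blind run* of $T_{k-1}$ queries in which $O_j$ is deleted as well. Its queries are independent of the offset and of all later data.

*Detection of $O_j$.* First consider the portion of (13) with $\alpha_3\le1/2$. Given $a_j$, a fixed point lies in this portion only if $h'$ lies in a prescribed ball of radius $2w_-$. By induction, the blind run detects this portion with probability at most $1/8$.

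On the rest of $O_j$, the center gives weight at least $1/2$ to $a_j$ or to $h_{j+1}$, and the radius is at most $w/r$. By (10), a fixed point lies there with probability
$$O\big(r^{-(d-1)}\rho^{-(d-9)}+M^{-(d-9)}\big)=O\big(1/(r^4N_-)\big).$$
Below the top level, only marked queries can detect. At the top level, $r^{-4}=1/n\le p$. In both cases the detection probability per query is $O(p\ell/N_-)$, and the total is $o(1)$ by (14).

Apply Lemma 3.9 with all random data fixed, and then average. Phase $j$ ends early with conditional probability at most $2(1/8+o(1))\le1/3$. By Azuma's inequality, at least half of the phases have full length with probability $1-o(1)$. The truncated run then lasts at least $T_k$ queries.

*Detection of later parts.* A fixed point belongs to at most one window. It lies in a later hall, including its contents, with probability
$$O\big(M^{-1}(\rho/M)^{d-9}\big)=O(1/N).$$
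It lies in a later cable or in $Y$ with probability $O(M^{-(d-9)})=O(1/(r^4N))$. So each blind query detects a later part, or is a marked query meeting $Y$, with probability $O(p\ell/N)$. By Lemma 3.9, this happens in some phase of the truncated run with probability
$$O\big(KT_{k-1}p\ell/N+Ke^{-\ell^2}\big)=o(1).$$

Finally, apply Lemma 3.9 to the true and truncated runs, defining phases by the same rule in both. Take $E$ to be the event that, within $T_k$ queries, the phases are exhausted, a deleted part is detected, or a marked query meets $Y$. Its probability is $o(1)$ in the truncated run, hence also in the true run. □

**Theorem 3.11.** *For each $d\ge300$ there is $C_d$ such that the following holds whenever $L^2D^2/\epsilon\ge C_dn^d$. Suppose that a randomized algorithm finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance of Assumptions 1–3 with $L_1=\dots=L_n=L$. Then its worst-case number of IFO calls is at least*
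$$n^{\frac{d+3}{2d+8}}\Lambda^{\frac d{d+4}}\big/(\log\Lambda)^{C_d}.$$
*This holds even if $R$ is known completely.*

*Proof.* Let $T$ be the top-level value of $T_k$, and suppose that the algorithm uses at most $T/2$ calls. Simulate it with the ideal oracle, and then query its output $\lceil2/p\rceil\le T/2$ times. By Lemma 3.8, a marked query meets $Y_*$ with probability at least $(1-e^{-2})/2-o(1)$. This contradicts Lemma 3.10. By (14), at least $nN/\Pi$ calls are needed.

The instance has smoothness $\sqrt n\,\Pi$, side $O(M_*\sqrt\Gamma)$ and accuracy $1/\Pi$. Rescaling variables and values therefore fits it to the given $L,D,\epsilon$ whenever $\Lambda\ge\Pi\,nM_*^2N$. Choose $M_*$ to give equality. The hypothesis ensures that $M_*$ is large and at least $n$. Since $nN=M_*^{d/2}n^{(d+3)/8}$, we have
$$nN=n^{\frac{d+3}{2d+8}}\,(nM_*^2N)^{\frac d{d+4}},$$
which proves the claim. □

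### 3.3. Comparisons of complexity

Table 1 treats $d\ge5$, $L$, $D$ and the initial gap $\Delta$ as constants and omits logarithms.

**Table 1.** IFO complexity for squared stationarity residual $\epsilon$.

| Method | Complexity |
|---|---|
| VM-SVRG [13] | $n+n^{2/3}\epsilon^{-1}$ |
| ProxSARAH [10], optimal without a dimension bound [9] | $n+n^{1/2}\epsilon^{-1}$ |
| Cut and flow [2] with full gradients, on a cube | $n\,\epsilon^{-(d-1)/(d+1)}$ |
| Single-scale search with SARAH descent | $n+n^{(d+8)/(2d+8)}\epsilon^{-d/(d+4)}$ |
| **ML-VR** | $n+n^{(d+3)/(2d+8)}\epsilon^{-d/(d+4)}$ |
| **Lower bound**, for $d\ge300$ and $\Lambda\ge C_dn^d$ | $n^{(d+3)/(2d+8)}\epsilon^{-d/(d+4)}$ |

The fourth row is the direct combination of existing ideas. It corresponds to $r=1$ and balances $nM^{d/2}$ against $\sqrt n\Lambda/M^2$.

When $\Delta\asymp LD^2$, ML-VR improves the leading term of the dimension-free optimum by the factor $(\sqrt n\Lambda^4)^{1/(d+4)}$, up to logarithms. When $\Delta\ll LD^2$ and the accuracy is moderate, the dimension-free bound can be smaller. Running both methods alternately attains the better of the two bounds.

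## 4. Conclusion

For composite finite sums with a bounded initial sublevel set, ML-VR lowers both exponents of the $\sqrt n/\epsilon$ complexity in every fixed dimension $d\ge5$. Its complexity is optimal up to logarithms for $d\ge300$ at high accuracy.

These are oracle complexity results with dimension-dependent constants, and we make no claim about practical speed. We have not proved joint optimality for smaller $d$, for moderate accuracy, or for the gradient-only oracle.

## References

[1] D. Aldous, Minimization algorithms and random walk on the $d$-cube, *Ann. Probab.*, **11** (1983), 403–413.

[2] S. Bubeck and D. Mikulincer, How to trap a gradient flow, *COLT* (2020), 940–960.

[3] C. Fang, C. J. Li, Z. Lin and T. Zhang, SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator, *NeurIPS* (2018).

[4] G. Fort and E. Moulines, Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization, arXiv:2301.00631.

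[5] S. Heinrich, Multilevel Monte Carlo methods, in *Large-Scale Scientific Computing*, LNCS **2179** (2001), 58–67.

[6] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, *Math. Program.*, **213** (2025), 281–341.

[7] Z. Li, H. Bao, X. Zhang and P. Richtárik, PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization, *ICML* (2021).

[8] R. Lyons, Random walks, capacity and percolation on trees, *Ann. Probab.*, **20** (1992), 2043–2088.

[9] Y. Peng, Z. Tang and W. Jia, Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045.

[10] N. H. Pham, L. M. Nguyen, D. T. Phan and Q. Tran-Dinh, ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization, *J. Mach. Learn. Res.*, **21** (2020), Paper 110.

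[11] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, **22** (1994), 1679–1706.

[12] S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.*, **3** (1993), 60–80.

[13] T. Yu, X.-W. Liu, Y.-H. Dai and J. Sun, Variable metric proximal stochastic variance reduced gradient methods for nonconvex nonsmooth optimization, *J. Ind. Manag. Optim.*, **18** (2022), 2611–2631.

[14] *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization*, preprint, arXiv:2612.42959.
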